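# Minimax Estimation of Sylvester Graphical Models without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Sylvester graphical model, the precision matrix of an $m_1\times\dots\times m_K$ tensor with $m$ entries is the square of a Kronecker sum of $K$ factors. We show that the consistency theorem stated for the Sylvester graphical lasso is false, and we prove a stronger one for new polynomial-time estimators. Given $N$ tensors driven by independent subgaussian noise, the entries of factor $k$ are estimated at the rate $\sqrt{m_k\log m/(Nm)}$, with unknown diagonals and no incoherence condition. Thresholding gives minimax Frobenius rates and sign recovery at the optimal signal strength. For the largest mode, with degrees at most $d$ and $N\gtrsim\log m$, the entrywise rate is attainable if and only if $Nm/m_1\gtrsim\min(m_1,d^4)$, up to logarithmic factors. For tensors of order at least three with equal sides, one observation suffices and no sparsity is needed.

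## 1 Introduction

Graphical models for tensor data reduce the number of parameters by assigning one small graph to each mode. Lyu et al. (2020) studied precision matrices that are Kronecker products, and obtained entrywise rates under an irrepresentability condition. Greenewald et al. (2019) studied Kronecker sums. In both models each fiber of the tensor acts as an observation, so that estimation is possible even from one tensor.

Wang et al. (2020) introduced the Sylvester model $\Omega=(\Psi_1\oplus\dots\oplus\Psi_K)^2$ and a pseudolikelihood estimator, SyGlasso. Let $q_k$ count the nonzero off-diagonal entries of $\Psi_k$. Their main theorem assumes a known diagonal, incoherence, and $N\gtrsim\max_kq_km_k\log m$. It asserts a Frobenius error of order
$$\max_k\sqrt{q_km_k\log m/N},\tag{1}$$
and sign recovery for entries above this level. Wang and Hero (2021, Theorem 4.1) state the same rate. Wang et al. list faster rates, unknown diagonals and operator norm bounds as open problems.

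**Precision matrices vs their square roots:** One entry of a precision matrix of degree $d$ can be estimated at the parametric rate from about $d^2$ observations, up to logarithms (Ren et al., 2015). For a sparse square root, which is the case $K=1$, Rayas et al. (2022) proved an entrywise rate for the penalized likelihood with $N\gtrsim d^2\log m$. They assume incoherence and bounds on several $\ell_\infty$ operator norms, and remark that estimating $\Omega$ first would cost $d^4\log m$ observations. We show that under eigenvalue conditions alone the fourth power is both sufficient and necessary.

**Contributions:** We first show that SyGlasso does not converge to the true factors. We then construct estimators that need neither incoherence nor known diagonals. Under the remaining assumptions of Wang et al., their error in mode $k$ is smaller than the $k$-th term of (1) by a factor $\sqrt{m_k}$. When the noise has independent entries, as in the Gaussian model, the factor is $\sqrt m$ and the rate is minimax. The required signal strength drops by a further factor $\sqrt{q_k}$.

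Several tools are borrowed. Our loss is a Bregman loss of the kind studied by Zwiernik (2023). Using the penalty of Zhang (2010) with a spectral constraint to avoid incoherence follows Loh and Wainwright (2017). The split-sample Taylor correction is that of Koltchinskii and Li (2023), and for one-step debiasing of precision matrices see Janková and van de Geer (2015). Our sparse pilot adapts the programs of Cai et al. (2011) and Yuan (2010). The new ingredients are a dimension-free inversion of the Sylvester moment map, a Newton iteration that contracts towards a set of sparse matrices, and the $d^4$ lower bound.

### Notations

Let $m_1\ge\dots\ge m_K\ge2$ and $m=\prod_km_k$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\max}$ for the Frobenius, nuclear and entrywise maximum norms. The off-diagonal part of $M$ is $M^{\rm off}$, and $\|M\|_{1,\rm off}$ is its entrywise $\ell_1$ norm. For $p\times p$ matrices put $\tau=\operatorname{tr}/p$, $\langle M,M'\rangle=\tau(M^*M')$ and $|M|_2=\|M\|_F/\sqrt p$.

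The matrix $U^{(k)}$ acts as $U$ on mode $k$ and as the identity on the other modes, so $\bigoplus_kU_k=\sum_kU_k^{(k)}$. Let $\mathcal V$ be the space of Kronecker sums of real symmetric matrices. The normalized partial trace $M_{[k]}$ is defined by $\tau(M_{[k]}U)=\tau(MU^{(k)})$ for all $U$. It is a contraction for $\|\cdot\|$ and for $|\cdot|_2$. The orthogonal projection of a symmetric $M$ onto $\mathcal V$ is
$$\mathcal PM=\sum_k(M_{[k]})^{(k)}-(K-1)\tau(M)I.$$
Hence
$$\|\mathcal PM\|\le(2K-1)\max_k\|M_{[k]}\|,\tag{2}$$
and the same holds for $\|\cdot\|_{\max}$. For a linear map $\mathcal L$ on $\mathcal V$, $\|\mathcal L\|_\diamond$ is the larger of the operator norms induced by $\|\cdot\|$ and by $|\cdot|_2$.

## 2 Debiased Sylvester Estimators

We observe $N$ independent copies of the solution of
$$\mathcal X\times_1\Psi_1+\dots+\mathcal X\times_K\Psi_K=\mathcal T,$$
where the $\Psi_k$ are symmetric positive definite and $\operatorname{vec}(\mathcal T)$ has mean zero and identity covariance. Put $A=\bigoplus_k\Psi_k$. Then $x=\operatorname{vec}(\mathcal X)$ has covariance $\Sigma=A^{-2}$ and precision matrix $\Omega=A^2$. Let $S=N^{-1}\sum_sx^sx^{s\top}$.

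The factors are identified only up to multiples of the identity. We therefore estimate the matrices $A_{[k]}$, which determine $A$ and satisfy $A_{[k]}^{\rm off}=\Psi_k^{\rm off}$.

SyGlasso minimizes
$$-\log\det\operatorname{diag}(B)+\tfrac12\operatorname{tr}(SB^2)+\sum_k\nu_k\|B_{[k]}\|_{1,\rm off}$$
over $B\in\mathcal V$. Its score does not have mean zero at $A$.

**Proposition 2.1.** *Let $A\preceq bI$. Whether the diagonal is fixed at its true value or estimated, every SyGlasso minimizer $\check B$ satisfies*
$$\|S\|\,\|\check B-A\|_F\ge b^{-2}\|A^{\rm off}\|_F-b\|S-\Sigma\|_F-\sum_k\nu_k\sqrt{q_k}.$$

**Remark:** With vanishing penalties, SyGlasso is thus inconsistent at every model that has an edge. For a counterexample to (1), take Gaussian data, $K=1$ and $N=m^5$, and let $A$ consist of $2\times2$ diagonal blocks with diagonal entries $1$ and off-diagonal entries $1/2$. Incoherence holds because the population Hessian does not couple edges to non-edges. Yet the error is at least $c\sqrt m$ with probability tending to one, while (1) tends to zero. The faulty step is in Lemma B.2 of Wang et al. (2020), which takes each entry of $\mathcal T$ to be uncorrelated with the other entries of $\mathcal X$. Their cross-covariance is $A^{-1}$.

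### 2.1 Estimation of the graphical model

Suppose $aI\preceq A\preceq bI$, and put $\mathcal K=\{B\in\mathcal V:\frac a2I\preceq B\preceq2bI\}$. We use the loss
$$\ell(B)=\tau(SB)+\tau(B^{-1}).$$
Its gradient on $\mathcal V$ is $\mathcal PS-\Phi(B)$ and its Hessian is $H_B=-D\Phi(B)$, where
$$\Phi(B)=\mathcal P(B^{-2}),\qquad H_B\Delta=\mathcal P(B^{-1}\Delta B^{-2}+B^{-2}\Delta B^{-1}).$$
The gradient has mean zero at $A$. Diagonalizing $B\in\mathcal K$ shows that
$$\langle\Delta,H_B\Delta\rangle\ge2c_1|\Delta|_2^2,\qquad c_1=(2b)^{-3}.\tag{3}$$

Define the effective sample sizes and noise levels
$$n_k=\begin{cases}Nm/m_k&\text{if the entries of $\mathcal T$ are independent,}\\ N&\text{otherwise,}\end{cases}\qquad\lambda_k=\sqrt{\frac{\log m}{n_k}}.$$
The penalized estimator is
$$\hat B=\arg\min_{B\in\mathcal K}\ \ell(B)+\sum_k\frac1{m_k}\sum_{i\ne j}\rho_k\big((B_{[k]})_{ij}\big),\qquad\rho_k(x)=\int_0^{|x|}(C_1\lambda_k-c_1t)_+\,dt.\tag{4}$$
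By (3), this objective is $c_1$-strongly convex.

Two further procedures give optimal entrywise errors. Let $F_B$ be the local inverse of $\Phi$, defined by $\Phi(F_B(U))=\Phi(B)+U$ and $F_B(0)=B$. Let $T_r^B=D^rF_B(0)/r!$ and $R=\lceil\log_2m\rceil$. For a batch of observations with sample covariance $S'$, the *Newton step* from $B$ is $B-H_B^{-1}(\mathcal PS'-\Phi(B))$. All splits below are as even as possible.

> **Algorithm 1 (arbitrary factors).**
> 1. Minimize $\ell$ over $\mathcal K$ on the first half of the data, obtaining $B_0$.
> 2. For each $r\le R$, split the second half into $r$ batches with sample covariances $S_{r,j}$. Put $U_{r,j}=\mathcal PS_{r,j}-\Phi(B_0)$.
> 3. Output $\tilde A=B_0+\sum_{r=1}^RT_r^{B_0}[U_{r,1},\dots,U_{r,r}]$.

> **Algorithm 2 (sparse factors).** Split the data into four parts.
> 1. From the first two parts compute the pilot $B_0$ of Appendix A.2. Put $\mathcal C=\{B\in\mathcal V:\|B-B_0\|\le2c_0\}$.
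> 2. Split the third part into $R$ batches. For $j=1,\dots,R$, take a Newton step from $B_{j-1}$ with batch $j$, soft-threshold the off-diagonal entries at $\mu=C_2\log m/\sqrt{n_1}$, and project onto $\mathcal C$ in $|\cdot|_2$. Call the result $B_j$.
> 3. Output the Newton step $\tilde A$ from $B_R$ with the fourth part.

If a step is undefined, the output is $I$. Both algorithms use polynomially many matrix operations and convex programs of polynomial size.

## 3 Large Sample Properties

We use two regularity conditions.

**(A1 - Subgaussianity)** $\|u^\top\operatorname{vec}(\mathcal T)\|_{\psi_2}\le\sigma$ for every unit vector $u$.

**(A2 - Bounded eigenvalues)** $aI\preceq A\preceq bI$, where $0<a\le b$.

Fix $\eta>0$. "With high probability" means with probability at least $1-m^{-\eta}$. All constants, including the tuning constants, depend only on $K,a,b,\sigma,\eta$. The constants $C,c$ may change from line to line, and $C_0$ is sufficiently large. Let $d_k\le m_k$ bound the number of nonzero entries in a row of $\Psi_k$, including the diagonal, and let $d=\max_kd_k$. Only Algorithm 2 needs to know $d$.

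The results are arranged as follows.

1. Theorem 3.1 bounds the overall Frobenius error.
2. Theorem 3.2 bounds the entrywise error in each mode.
3. Theorem 3.3 gives estimation and sign consistency, replacing the main theorem of Wang et al. (2020).
4. Theorem 3.4 gives the lower bounds.

**Theorem 3.1.** *Assume (A1–A2) and $n_1\ge\log m$. With high probability,*
$$|\hat B-A|_2^2\le C\sum_k(1+q_k/m_k)\lambda_k^2.$$
*In particular, for independent noise entries, $\|\hat B^2-\Omega\|_F^2\le C\sum_k(m_k+q_k)\log m/N$.*

**Theorem 3.2.** *Assume (A1–A2). In each of the following cases, with high probability,*
$$\|\tilde A_{[k]}-A_{[k]}\|_{\max}\le\gamma_k\quad\text{for all }k.$$

*(a) $\tilde A$ minimizes $\ell$ over $\mathcal K$, $N\ge1$ and $n_1\ge C_0m_1$. Here $\gamma_k=C(\lambda_k+m_1/n_1)$.*

*(b) $\tilde A$ is given by Algorithm 1, $N\ge2R$ and $n_1\ge C_0m_1\log m$. Here $\gamma_k=C\lambda_k$.*

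*(c) $\tilde A$ is given by Algorithm 2, $N\ge C_0\log m$ and $C_0d^4\log^2m\le n_1\le C_0m_1\log m$. Here $\gamma_k=C(\lambda_k+d^2\log^2m/n_1)$.*

*(d) $\tilde A=\hat B$, the noise entries are independent, $N\ge1$, $n_1\ge C_0d^2\log m$, and all nonzero entries of each $\Psi_k^{\rm off}$ have magnitude at least $C_0\lambda_k$. Here $\gamma_k=C(\lambda_k+\sqrt{m_kd^3}\,\lambda_1^2)$.*

Let $\hat\Psi_k^{\rm off}$ be $\tilde A_{[k]}^{\rm off}$ soft-thresholded at $\gamma_k$, and let $\hat A=\operatorname{diag}(\tilde A)+\bigoplus_k\hat\Psi_k^{\rm off}$.

**Theorem 3.3.** *In each case of Theorem 3.2, the following hold for all $k$ with high probability.*

- *(No false edges) The support of $\hat\Psi_k^{\rm off}$ is contained in that of $\Psi_k^{\rm off}$.*
- *(Estimation consistency) $\|\hat\Psi_k^{\rm off}-\Psi_k^{\rm off}\|_F\le2\sqrt{q_k}\,\gamma_k$ and $\|\hat\Psi_k^{\rm off}-\Psi_k^{\rm off}\|\le2d_k\gamma_k$. If $\sum_kd_k\gamma_k\le1$, then also $\|\hat A^2-\Omega\|\le C\sum_kd_k\gamma_k$.*
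- *(Sign consistency) If all nonzero entries of $\Psi_k^{\rm off}$ exceed $2\gamma_k$ in magnitude, then $\operatorname{sign}(\hat\Psi_k^{\rm off})=\operatorname{sign}(\Psi_k^{\rm off})$.*

If the largest mode has an edge, the sample size condition of Wang et al., with a large enough constant, implies that of case (b). For independent noise entries and $m_1=\dots=m_K=p$ large, far fewer observations are needed:

| Order | Observations | Graphs | Signal strength | Case |
|---|---|---|---|---|
| $K\ge3$ | $N\ge1$ | arbitrary | $\sqrt{\log p/(Np^{K-1})}$ | (a) |
| $K=2$ | $N\gtrsim\log p$ | arbitrary | $\sqrt{\log p/(Np)}$ | (b) |
| $K=2$ | $N=1$ | bounded degree | $\log p/\sqrt p$ | (d) |

**Theorem 3.4.** *Fix $k$, and write $p=m_k$ and $n=Nm/m_k$. Consider the Gaussian models $A=\Psi^{(k)}$ with $\frac12I\preceq\Psi\preceq2I$. The constants below are absolute.*

*(i) Let $p\ge C$, and let $q$ be even with $2\le q\le\min(p^{3/2},n/\log p)$. Restrict $\Psi^{\rm off}$ to have $q$ nonzero entries, all equal to $c\sqrt{\log p/n}$. In the worst case over this class, any estimator of $\Psi^{\rm off}$ has Frobenius error at least $c'\sqrt{q\log p/n}$ with probability at least $1/2$, and any estimator of the support fails with probability at least $1/2$.*

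*(ii) Let $n\to\infty$, $\log n\le L\le n^{1/20}$ and $\min(p,d^4)\ge nL^{15}$. Then, over $\Psi$ with at most $d$ nonzero entries per row,*
$$\inf_{\hat\Psi}\sup_\Psi\ \mathbb P\big(|\hat\Psi_{12}-\Psi_{12}|\ge cL/\sqrt n\big)\ge\tfrac12-o(1).$$

By (i), in its range of $q$, the Frobenius rate and the signal strength in case (b) are optimal for each mode with $\log m_k\asymp\log m$.

Part (ii) locates the sample size threshold. For $N\ge C_0\log m$, cases (b) and (c) give entrywise error $C\lambda_1$ whenever
$$n_1\ge C\min(m_1\log m,\ d^4\log^3m).$$
Conversely, take $L=\log m_1$ in (ii). No estimator has entrywise error $O(\lambda_1)$ when
$$\log^{20}m_1\le n_1\le\min(m_1,d^4)/\log^{15}m_1.$$

The proofs are in Appendix B.

## 4 Discussion

Sylvester factors can be estimated at the same fiberwise rates as the factors of other Kronecker models, under eigenvalue conditions alone. The cost of the square root appears in the sample size, where $d^4$ replaces the $d^2$ of ordinary Gaussian graphical models.

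Some questions remain. The threshold $\min(m_1,d^4)$ concerns entrywise estimation, and we do not claim that it is necessary for sign recovery under a signal strength condition. Cases (b) and (c) need logarithmically many tensors for splitting. For a single square matrix with bounded degrees, case (d) is a factor $\sqrt{\log m}$ above the lower bound. In case (c), the error from the largest mode can dominate $\lambda_k$ for smaller modes. Finally, (A2) excludes fine discretizations of the Poisson equation.

## References

- Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.
- Greenewald, K., Zhou, S. and Hero, A. (2019). Tensor graphical lasso (TeraLasso). *JRSS B* 81.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.* 9.
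- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Loh, P.-L. and Wainwright, M. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45.
- Lyu, X., Sun, W. W., Wang, Z., Liu, H., Yang, J. and Cheng, G. (2020). Tensor graphical model: non-convex optimization and statistical inference. *IEEE TPAMI* 42.
- Rayas, A., Anguluri, R. and Dasarathy, G. (2022). Learning the structure of large networked systems obeying conservation laws. arXiv:2206.07083.
- Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.
- Wang, Y. and Hero, A. (2021). SG-PALM: a fast physically interpretable tensor graphical model. *ICML*.
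- Wang, Y., Jang, B. and Hero, A. (2020). The Sylvester graphical lasso (SyGlasso). *AISTATS*.
- Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *JMLR* 11.
- Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.
- Zwiernik, P. (2023). Entropic covariance models. arXiv:2306.03590.

# Appendix

**A** constructs the local inverse of $\Phi$ and the sparse pilot.

**B** proves the results of Sections 2 and 3.

## A Derivation of the Estimators

### A.1 Inverting the moment map

**Lemma A.1.** *For $B\in\mathcal K$, $\|H_B^{-1}\|_\diamond\le C$.*

*Proof.* Let $H_B\Delta=Y$. By (3), $|\Delta|_2\le C|Y|_2\le C\|Y\|$. It remains to bound $\|\Delta\|$.

Write $B=\bigoplus_lB_l$ with $\frac a{2K}I\preceq B_l\preceq2bI$. Write $\Delta=\bigoplus_l\Delta_l$ with $\Delta_l=\Delta_{[l]}-\frac{K-1}K\tau(\Delta)I$, so that $|\Delta_l|_2\le2|\Delta|_2$. We have
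$$(B^{-2})_{[k]}=\int_0^\infty s\,e^{-sB_k}\prod_{l\ne k}\tau(e^{-sB_l})\,ds.$$
For $l\ne k$, the contribution of $\Delta_l$ to $Y_{[k]}$ is therefore
$$\int_0^\infty s^2e^{-sB_k}\,\tau(\Delta_le^{-sB_l})\prod_{j\ne k,l}\tau(e^{-sB_j})\,ds.$$
Its operator norm is at most $C|\Delta|_2\le C\|Y\|$. Hence the contribution of $\Delta_k$ also has norm at most $C\|Y\|$.

In an eigenbasis of $B_k$, with eigenvalues $x_i$, this last contribution has entries $h(x_i,x_j)(\Delta_k)_{ij}$, where
$$h(x,x')=\int\Big[\frac1{(x+y)(x'+y)^2}+\frac1{(x+y)^2(x'+y)}\Big]\,d\nu(y).$$
Here $\nu$ is the spectral distribution of $\bigoplus_{l\ne k}B_l$, or the point mass at $0$ if $K=1$.

On $[a/(4K),4b]^2$, the function $1/h$ and each of its derivatives are bounded uniformly in $\nu$. Multiply it by a smooth cutoff equal to one on $[a/(2K),2b]^2$ and expand in a Fourier series. The absolute values of the coefficients sum to at most $C$. Entrywise multiplication by a Fourier mode is left and right multiplication by diagonal unitary matrices, which preserves the operator norm. Thus $\|\Delta_k\|\le C\|Y\|$ for every $k$. ∎

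**Lemma A.2.** *There is a constant $\rho>0$ such that, for each $B\in\mathcal K$, $F_B$ is holomorphic on the ball $\|U\|<\rho$ of the complexification of $\mathcal V$, and $\|F_B(U)-B\|\le C\|U\|$. If $U=\Phi(A)-\Phi(B)$ lies in this ball, then $F_B(U)=A$. Moreover,*
$$\|T_r^B[U_1,\dots,U_{r-1},\,\cdot\,]\|_\diamond\le C^r\prod_{j<r}\|U_j\|.\tag{5}$$

*Proof.* Lemma A.1 extends to the complexification by taking real and imaginary parts. For complex $\Delta$ with $\|\Delta\|\le a/4$, the resolvent identity and (2) give $\|H_{B+\Delta}-H_B\|_\diamond\le C\|\Delta\|$. So on a small ball $\|\Delta\|\le c$ we have $\|H_{B+\Delta}^{-1}\|_\diamond\le C$, and
$$\Delta\mapsto\Delta+H_B^{-1}\big(\Phi(B+\Delta)-\Phi(B)-U\big)$$
is a $\frac12$-contraction in $\|\cdot\|$. It maps this ball into itself when $\|U\|<\rho$.

Its fixed point $F_B(U)-B$ has norm at most $C\|U\|$ and is real for real $U$. It is holomorphic as a uniform limit of the iterates. Since $\tau(B^{-1})$ is strictly convex, $\Phi$ is injective on the positive definite elements of $\mathcal V$. This proves the statement about $A$.

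Finally, $DF_B(U)=-H_{F_B(U)}^{-1}$ is bounded in $\|\cdot\|_\diamond$. Apply Cauchy's formula to $DF_B(\sum_{j<r}\zeta_jU_j)$ on the circles $|\zeta_j|=\rho/(r\|U_j\|)$. This bounds the left side of (5) by $C(r/\rho)^{r-1}\prod_j\|U_j\|/r!$, and $r^r/r!\le e^r$. ∎

To compute $T_r^B[U,\dots,U]$, equate powers of $\zeta$ in $\Phi(F_B(\zeta U))=\Phi(B)+\zeta U$. Each order requires one linear solve with $H_B$. Polarization then gives the multilinear form from $2^r\le2m$ such evaluations.

### A.2 The sparse pilot

The pilot weights the mode-$k$ fibers so that their inverse covariance is nearly the square of a single sparse matrix. Let $\epsilon$ be a small constant and $r=\lceil C_3\log m\rceil$. Compute $\hat B$ from (4) on the first part of the data. For each $k$, with $M=m/m_k$, proceed as follows.

1. With mode $k$ ordered first, write $\hat B=\hat B_{[k]}\otimes I+I\otimes\hat Y$, where $\tau(\hat Y)=0$. Let $\hat y_1\le\dots\le\hat y_M$ be the eigenvalues of $\hat Y$, with orthonormal eigenvectors $\hat u_j$. Put $\mathcal I=\{j:j\ge M/2\}$.

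2. Let $\Pi$ be the orthogonal projector of $\mathbb R^{\mathcal I}$ onto the vectors $(P(\hat y_j))_{j\in\mathcal I}$, where $P$ is a polynomial of degree less than $r$. Since $\operatorname{tr}\Pi\le r$, some $j_0$ has $\Pi_{j_0j_0}\le2r/M$. Put $y=\hat y_{j_0}$ and $\omega=M\sum_{j\in\mathcal I}\Pi_{j_0j}\hat u_j\hat u_j^\top$. Then
$$|\omega|_2^2\le2r,\qquad\tau(\omega P(\hat Y))=P(y)\quad\text{for }\deg P<r.\tag{6}$$

3. With $S'$ the sample covariance of the second part, define $G$ by $u^\top Gv=M^{-1}\operatorname{tr}[(vu^\top\otimes\omega)S']$.

4. For $i\le m_k$, let $\hat\theta_i$ minimize $\|\theta\|_1$ subject to $G\theta-e_i=\xi+\xi'$ for some $\xi,\xi'$ with $\|\xi\|_\infty\le\epsilon/d^2$ and $\|\xi'\|\le\epsilon/d$.

5. Let $\hat\Theta$ be a symmetric matrix minimizing $\max_i\|\hat\Theta e_i-\hat\theta_i\|_1$. Put $P_k=\hat\Theta^{1/2}-yI$.

The pilot is $B_0=\bigoplus_kP_k-(K-1)\tau(P_1)I$.

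## B Proofs of Main Theorems

We intersect only polynomially many high probability events, and enlarge $\eta$ in the lemmas accordingly.

Let $S'$ be the sample covariance of $N'$ observations. For a fixed matrix $Q$ and $t\ge1$, with probability at least $1-2e^{-t}$,
$$|\operatorname{tr}Q(S'-\Sigma)|\le C\begin{cases}\|Q\|_F\sqrt{t/N'}+\|Q\|\,t/N'&\text{for independent noise entries,}\\ \|Q\|_*\big(\sqrt{t/N'}+t/N'\big)&\text{in general.}\end{cases}\tag{7}$$
The first line is the Hanson–Wright inequality (Rudelson and Vershynin, 2013) for $N'$ diagonal copies of $A^{-1}QA^{-1}$. The second is Bernstein's inequality, since the singular value decomposition gives $\|x^\top Qx\|_{\psi_1}\le C\|Q\|_*$.

**Lemma B.1.** *Let $N'\ge N/r$ and $W=\mathcal P(S'-\Sigma)$. Each of the following holds with high probability.*

*(i) If $n_1\ge rm_1$, then $\|W\|\le C\sqrt{rm_1/n_1}$.*

*(ii) If $n_1\ge r\log m$ and $\mathcal L$ is a fixed linear map on $\mathcal V$, then $\|(\mathcal LW)_{[k]}\|_{\max}\le C\sqrt r\,\lambda_k\|\mathcal L\|_\diamond$ for all $k$. For independent noise entries, the norm induced by $|\cdot|_2$ can replace $\|\cdot\|_\diamond$.*

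*Proof.* (i) For a unit vector $u$, we have $u^\top W_{[k]}u=\operatorname{tr}Q(S'-\Sigma)$ with $Q=(m_k/m)(uu^\top)^{(k)}$. Here $\|Q\|_*=1$ and $\|Q\|_F^2=\|Q\|=m_k/m$. Apply (7) with $t=Cm_1$ on a $\frac14$-net of at most $9^{m_k}$ unit vectors. Then use (2) and $\log m\le Km_1$.

(ii) Normalize $\mathcal L$ to have norm one. On symmetric matrices, the functional $M\mapsto((\mathcal L\mathcal PM)_{[k]})_{ij}$ equals $\operatorname{tr}(QM)$ for some $Q\in\mathcal V$. The operator norm bound on $\mathcal L$ bounds it by $C\|M\|$, so $\|Q\|_*\le C$. The $|\cdot|_2$ bound on $\mathcal L$ bounds it by $\sqrt{m_k}\,|M|_2$, so $\|Q\|_F\le\sqrt{m_k/m}$. Since $Q\in\mathcal V$, (2) gives $\|Q\|\le C\sqrt{m_1/m}\,\|Q\|_F$. In both cases the right side of (7) is therefore at most
$$C\sqrt{rt/n_k}\,\big(1+\sqrt{rt/n_1}\big).$$
Take $t=C\log m$ and a union bound over $k,i,j$. ∎

**Proof of Proposition 2.1.** Assume $A^{\rm off}\ne0$, since otherwise there is nothing to prove. The Schur complement formula gives $A_{ii}(A^{-1})_{ii}\ge1+b^{-2}\|A^{\rm off}e_i\|^2$. Hence
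$$\operatorname{tr}(A^{-1}A^{\rm off})=m-\sum_iA_{ii}(A^{-1})_{ii}\le-b^{-2}\|A^{\rm off}\|_F^2.$$
Moving from $\check B$ in the direction $A^{\rm off}$ leaves the diagonal unchanged, so optimality gives
$$0\le\operatorname{tr}(S\check BA^{\rm off})+\sum_k\nu_k\|\Psi_k\|_{1,\rm off}.$$
Substitute $S\check B=A^{-1}+(S-\Sigma)A+S(\check B-A)$ and use $\|\Psi_k\|_{1,\rm off}\le\sqrt{q_k}\|A^{\rm off}\|_F$. Apply Cauchy–Schwarz and divide by $\|A^{\rm off}\|_F$. ∎

**Proof of Theorem 3.1.** Put $\Delta=\hat B-A$ and $W=\mathcal P(S-\Sigma)$. For $C_1$ large, Lemma B.1(ii) gives $\|W_{[k]}\|_{\max}\le C_1\lambda_k$. Separating the diagonal,
$$|\langle W,\Delta\rangle|\le C\lambda_1|\Delta|_2+\sum_k\frac{C_1\lambda_k}{m_k}\|\Delta_{[k]}\|_{1,\rm off}.$$
By (3), $\ell(\hat B)-\ell(A)\ge\langle W,\Delta\rangle+c_1|\Delta|_2^2$.

Now compare the values of (4) at $\hat B$ and $A$. On edges, use that $\rho_k$ is $C_1\lambda_k$-Lipschitz. On non-edges, use $\rho_k(x)\ge C_1\lambda_k|x|-c_1x^2/2$. The $\ell_1$ terms on non-edges cancel, leaving
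$$\frac{c_1}2|\Delta|_2^2\le C\lambda_1|\Delta|_2+2C_1\sum_k\frac{\lambda_k\sqrt{q_k}}{m_k}\|\Delta_{[k]}\|_F.$$
Since $\|\Delta_{[k]}\|_F\le\sqrt{m_k}|\Delta|_2$, the first claim follows. The second follows from $\|\hat B^2-A^2\|_F\le3b\sqrt m\,|\Delta|_2$. ∎

**Lemma B.2.** *For any constant $c_0>0$ there are $\epsilon,C_3,C_0$ such that, in case (c) of Theorem 3.2, the pilot satisfies $\|B_0-A\|\le c_0$ with high probability.*

*Proof.* Condition on the first part of the data, where Theorem 3.1 gives $|\hat B-A|_2\le\delta:=C\sqrt d\,\lambda_1$. Fix $k$ and write $A=A_{[k]}\otimes I+I\otimes Y$ with $\tau(Y)=0$. Then $|\hat Y-Y|_2\le\delta$ and $\|Y\|,\|\hat Y\|\le2b$.

Let $y_-=\lambda_{\min}(Y)$, so that $A_{[k]}+y_-I\succeq aI$. The Hoffman–Wielandt inequality gives $\hat y_j\ge y_--\sqrt2\delta$ for $j\in\mathcal I$. For $C_0$ large, these eigenvalues and the spectrum of $Y$ all lie in $J=[y_--a/2,2b]$. In particular, $\Theta=(A_{[k]}+yI)^2$ has spectrum in $[c,C]$. Each column $\theta_i$ of $\Theta$ has at most $d^2$ nonzero entries.

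*Bias.* Let $\bar G$ be the conditional mean of $G$. For unit vectors $u,v$,
$$u^\top\bar Gv=\tau(\omega f(Y)),\qquad f(t)=u^\top(A_{[k]}+tI)^{-2}v.$$
Extend $f$ from $J$ to a $C$-Lipschitz function on $\mathbb R$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm with the same constant, so $|f(Y)-f(\hat Y)|_2\le C\delta$.

The rational function defining $f$ is analytic and bounded within distance $a/4$ of $J$. It is therefore within $Ce^{-cr}$ on $J$ of a polynomial of degree less than $r$. By (6),
$$\|\bar G-\Theta^{-1}\|\le C\sqrt r\,(\delta+e^{-cr}).$$

*Fluctuations.* The matrix $Q=M^{-1}vu^\top\otimes\omega$ satisfies $\|Q\|\le\|Q\|_F\le\sqrt{2r/M}$ and $\|Q\|_*\le\sqrt{2r}$. Since $N\ge C_0\log m$, (7) bounds all entries of $G-\bar G$ and of $(G-\bar G)\Theta$ by $C\sqrt r\lambda_k$, with high probability. Given $\epsilon$, we can thus choose $C_3$ and then $C_0$ so that
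$$\|G-\bar G\|_{\max},\ \|(G-\bar G)\Theta\|_{\max}\le\frac\epsilon{d^2},\qquad\|\bar G-\Theta^{-1}\|,\ \|\bar G\Theta-I\|\le\frac\epsilon d.$$

*Conclusion.* The vector $\theta_i$ is feasible in step 4, so $h=\hat\theta_i-\theta_i$ satisfies $\|h\|_1\le2d\|h\|$. Consequently
$$(c-5\epsilon)\|h\|^2\le h^\top Gh\le\frac{2\epsilon}{d^2}\|h\|_1+\frac{2\epsilon}d\|h\|\le\frac{6\epsilon}d\|h\|.$$
For small $\epsilon$ this gives $\|h\|_1\le C\epsilon$. The symmetric matrix $\hat\Theta-\Theta$ then has absolute column sums, and hence operator norm, at most $C\epsilon$. The square root is Lipschitz in operator norm on matrices $\succeq cI$, so $\|P_k-A_{[k]}\|\le C\epsilon$. Therefore $\|B_0-A\|\le C\epsilon\le c_0$. ∎

**Proof of Theorem 3.2.**

*Case (a).* Let $W=\mathcal P(S-\Sigma)$. By Lemma B.1(i), $\|W\|\le C\sqrt{m_1/n_1}$, which is small. Thus $F_A(W)$ lies in $\mathcal K$ and is a stationary point of $\ell$, so it equals $\tilde A$. By (5),
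$$\|\tilde A-A+H_A^{-1}W\|\le C\|W\|^2\le Cm_1/n_1.$$
Apply Lemma B.1(ii) with $\mathcal L=H_A^{-1}$.

*Case (b).* As in (a), $\|B_0-A\|\le C\sqrt{m_1/n_1}$. The same bound holds for $U=\Phi(A)-\Phi(B_0)$. Writing $T_r=T_r^{B_0}$, Lemma A.2 gives
$$A=B_0+\sum_{r\ge1}T_r[U,\dots,U].$$
By (5), the terms with $r>R$ have total norm at most $C2^{-R}\sqrt{m_1/n_1}$. This is at most $C\lambda_k$, because $2^R\ge m$ and $n_k\le m_1n_1$.

Write $U_{r,j}=U+W_{r,j}$. Each batch of the $r$-th split has at least $N/(4r)$ observations. By Lemma B.1(i), $\|U\|$ and all $\|U_{r,j}\|$ are at most $\varepsilon=C\sqrt{Rm_1/n_1}$. Multilinearity gives
$$T_r[U_{r,1},\dots,U_{r,r}]-T_r[U,\dots,U]=\sum_{j=1}^rT_r[U_{r,1},\dots,U_{r,j-1},W_{r,j},U,\dots,U].$$
Condition on the first half and on batches $1,\dots,j-1$ of this split. The $j$-th summand is then a fixed linear map applied to $W_{r,j}$. By (5) and Lemma B.1(ii), all these summands together contribute at most
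$$C\lambda_k\sum_{r=1}^Rr^{3/2}C^r\varepsilon^{r-1}$$
to $\|\tilde A_{[k]}-A_{[k]}\|_{\max}$. For $C_0$ large, $\varepsilon$ is small enough that this is at most $C\lambda_k$.

*Case (c).* On the event of Lemma B.2, $\mathcal C$ contains the operator norm ball of radius $c_0$ about $A$ and lies in the ball of radius $3c_0$. For small $c_0$ it therefore lies in $\mathcal K$.

Consider the population Newton map $\mathcal N(B)=B-H_B^{-1}(\Phi(A)-\Phi(B))$. It satisfies $\mathcal N(A)=A$ and
$$D\mathcal N(B)[V]=-H_B^{-1}D^2\Phi(B)\big[V,\ H_B^{-1}(\Phi(A)-\Phi(B))\big].$$
Here $D^2\Phi(B)[V,Y]$ is the projection of a fixed finite sum of products of $V$, $Y$ and powers of $B^{-1}$. Lemma A.1 gives $\|D\mathcal N(B)\|_\diamond\le C\|B-A\|$. For $c_0$ small and $B,G\in\mathcal C$, it follows that
$$|\mathcal N(B)-\mathcal N(G)|_2\le\tfrac12|B-G|_2,\qquad\|\mathcal N(G)-A\|\le C\|G-A\|^2.\tag{8}$$

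The $j$-th Newton step equals $\mathcal N(B_{j-1})+E_j$, where $E_j=-H_{B_{j-1}}^{-1}\mathcal P(S_j-\Sigma)$ and $S_j$ comes from a fresh batch. Apply Lemma B.1(ii) conditionally on the past. For $C_2$ large, $\|E_j\|_{\max}\le\mu/2$ for all $j$.

Thresholding need not be stable in operator norm, so we compare $B_j$ with an auxiliary sequence started at the truth and driven by the same errors. With $\mathcal S_\mu$ the off-diagonal soft-thresholding map, which preserves $\mathcal V$, put
$$G_0=A,\qquad G_j=\mathcal S_\mu\big(\mathcal N(G_{j-1})+E_j\big).$$
We claim that $\|G_j-A\|\le2Kd\mu$ for all $j$. Since $d^2\mu\le C_2/\sqrt{C_0}$ is as small as we wish, this bound implies $G_j\in\mathcal C$.

Suppose the claim holds for $j-1$. By (8),
$$\|\mathcal N(G_{j-1})+E_j-A\|_{\max}\le Cd^2\mu^2+\mu/2\le\mu.$$
So $G_j-A$ vanishes outside the support of $A$ and has entries at most $2\mu$ in magnitude. Each row of $A$ has at most $Kd$ nonzero entries, which proves the claim.

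Both $\mathcal S_\mu$ and the projection onto $\mathcal C$ are nonexpansive in $|\cdot|_2$, and the projection fixes $G_j$. By (8), $|B_j-G_j|_2\le\frac12|B_{j-1}-G_{j-1}|_2$. Hence
$$\|B_R-A\|\le2Kd\mu+\sqrt m\,2^{-R}c_0\le Cd\mu,$$
where the last step uses $n_1\le C_0m_1\log m$. By (8) and Lemma B.1(ii), the final Newton step has entrywise error at most $Cd^2\mu^2+C\lambda_k$ in mode $k$.

*Case (d).* Let $\mathcal V_0$ consist of the elements of $\mathcal V$ supported within the support of $A$, and let $\mathcal P_0$ be the orthogonal projection onto it. With $W=\mathcal P(S-\Sigma)$, put
$$\xi=-(\mathcal P_0H_A|_{\mathcal V_0})^{-1}\mathcal P_0W,\qquad V=W+H_A\xi,\qquad G=A+\xi.$$
By (3), $\xi$ and $V$ are images of $W$ under fixed maps bounded in $|\cdot|_2$. By Lemma B.1(ii), the entries of $\xi_{[k]}$ and $V_{[k]}$ are at most $C_1\lambda_k$ in magnitude, for $C_1$ large. Thus $\|\xi\|\le Cd\lambda_1$ and $|\xi|_2\le C\sqrt d\lambda_1$, and $G\in\mathcal K$.

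For $C_0$ large, the entries of $G$ on edges lie where $\rho_k$ is constant. Also $V\perp\mathcal V_0$, so $V$ vanishes on the diagonal and on edges. Hence $-V$ is a (local) subgradient of the penalty at $G$. It follows that
$$\nabla\ell(G)-V=\Phi(A)-\Phi(G)-H_A\xi$$
is a subgradient of the convex objective (4) at $G$. Its $|\cdot|_2$ norm is at most $C\|\xi\||\xi|_2$. Strong convexity gives $|\hat B-G|_2\le Cd^{3/2}\lambda_1^2$. Conclude with $\|M_{[k]}\|_{\max}\le\sqrt{m_k}|M|_2$. ∎

**Proof of Theorem 3.3.** On the event of Theorem 3.2, thresholding sets every non-edge to zero and leaves an error of at most $2\gamma_k$ on every edge. Summing squares gives the Frobenius bound, summing along rows gives the operator bound, and the sign statement is immediate. By (2), the diagonal of $\hat A-A$ is bounded by $C\max_k\gamma_k$. Thus $\|\hat A-A\|\le C\sum_kd_k\gamma_k$, and the bound for $\hat A^2-\Omega$ follows. ∎

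**Proof of Theorem 3.4.** In these models the mode-$k$ fibers are $n$ independent $N(0,\Psi^{-2})$ vectors. For centered Gaussian laws with spectra in a fixed compact subinterval of $(0,\infty)$, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance between the covariances.

*Part (i).* The Varshamov–Gilbert bound gives at least $\exp(c''q\log p)$ graphs with $q/2$ edges whose edge sets pairwise differ in at least $q/4$ places. Let $\Psi$ be the identity plus $\theta=c\sqrt{\log p/n}$ times the adjacency matrix. Then $\|\Psi-I\|\le\theta\sqrt q\le\frac12$. The pairwise divergences are at most $Cnq\theta^2$, and the pairwise Frobenius distances are at least $\theta\sqrt{q/2}$. For small $c$, Fano's inequality proves both claims.

*Part (ii).* We shift $\Psi_{12}$ and hide the shift by the second-order effect of many weak edges elsewhere. Put
$$\delta=L/\sqrt n,\qquad h=\lceil\sqrt{n\delta}\,\rceil,\qquad D=h^2,\qquad\pi=L^3/h,\qquad d_0=\pi D.$$
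Then $D\asymp L\sqrt n$, $\pi\to0$, $\pi^2D=L^6$ and $d_0\asymp L^{7/2}n^{1/4}=o(d)$.

*Step 1: the null model.* Join node 1 to node 2 with weight one. Give node 2 a set of $h$ children and each child $h$ leaves, with all these edges of weight $h^{-1/2}$. The weighted adjacency matrix $\Gamma$ of this tree has norm at most 3. Put $A_0=I+\Gamma/10$ and $Q=A_0+I$. The null model is $\Psi_0=\operatorname{diag}(A_0,I)$, where the identity block covers the remaining $p'\ge p/2$ *outer* nodes.

Let $v$ be the normalized indicator vector of the $D$ leaves, and define
$$M=vv^\top+\int_0^\infty A_0e^{-sA_0}vv^\top e^{-sA_0}A_0\,ds.$$
Then
$$A_0M+MA_0=Qvv^\top Q-vv^\top.\tag{9}$$
The normalized indicators of the four levels of the tree span an invariant subspace, on which $\Gamma$ acts as the adjacency matrix of a four-node path. In that basis $M$ is a fixed $4\times4$ matrix. In particular, $|M_{ij}|\le C/h$ whenever $i$ or $j$ is one of the $D$ leaves.

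We have $M_{11}=\int(e_1^\top A_0e^{-sA_0}v)^2ds>0$, because $e_1^\top A_0^3v\ne0$. The $(1,1)$ entry of (9) gives $M_{12}=-10M_{11}$. So $M_{12}$ is a nonzero absolute constant.

*Step 2: a sparse random alternative.* For each pair $i\le j$ involving one of the $D$ leaves, independently replace $\delta M_{ij}$ by $\delta M_{ij}/\pi$ with probability $\pi$, and by zero otherwise. Write the resulting symmetric matrix as $\delta M+E$. Then $E$ is centered and
$$|E_{ij}|\le\frac C{L^2\sqrt n},\qquad\mathbb EE_{ij}^2\le\frac C{nLh},\qquad\mathbb E\|E\|_F^2\le\frac{Ch}{nL}.\tag{10}$$
Put $U(E)=-(EA_0^{-1}+A_0^{-1}E)$ and $V(E)=U(U(E))$. By the inequalities of Markov and Hoeffding, and $L\ge\log n$, the event
$$\mathcal E=\big\{\|E\|_F^2\le h/n,\ \ \|V(E)\|_{\max}\le1/(L\sqrt n)\big\}$$
has probability $1-o(1)$. We draw $E$ conditionally on $\mathcal E$.

Independently, choose a uniformly random set $\mathcal J$ of $D$ outer nodes, with normalized indicator $w$. For each leaf $i$ and each $j\in\mathcal J$, let $Z_{ij}=\sqrt\delta\,\zeta_{ij}/d_0$ with independent Bernoulli($\pi$) variables $\zeta_{ij}$. All other entries of $Z$ are zero. The alternative is
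$$\Psi=\begin{pmatrix}A_1&Z\\Z^\top&I\end{pmatrix},\qquad A_1=A_0+\delta M+E.$$
Its $(1,2)$ entry differs from the null value by exactly $\delta M_{12}$.

Given $\mathcal J$, the entries of $Z_1=Z-\sqrt\delta vw^\top$ are independent and centered. They are bounded by $\sqrt\delta/d_0$ and have variance at most $\delta/(Dd_0)$. Expanding the squares gives
$$\mathbb E\|Z_1w\|^2,\ \mathbb E\|Z_1^\top v\|^2\le\frac\delta{d_0},\qquad\mathbb E\|Z_1Z_1^\top\|_F^2\le\frac{3D\delta^2}{d_0^2}=\frac3{nL^4}.$$
Write $\approx$ for equality up to $o(n^{-1/2})$ in Frobenius norm. With probability $1-o(1)$,
$$ZZ^\top\approx\delta vv^\top,\qquad Z^\top Z\approx\delta ww^\top,\tag{11}$$
and then $\|\Psi-\Psi_0\|=o(1)$. By Chernoff's bound, with probability $1-o(1)$ all rows of $\Psi$ have at most $Cd_0\le d$ nonzero entries. So $\Psi$ belongs to the class with probability $1-o(1)$.

*Step 3: a simpler law.* Split a fiber into tree coordinates $x$ and outer coordinates $y$. Under $\Psi$, the precision matrix of $x$ is
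$$A_1^2+ZZ^\top-(A_1+I)Z(I+Z^\top Z)^{-1}Z^\top(A_1+I).$$
Given $x$, the vector $y$ has covariance $(I+Z^\top Z)^{-1}$ and mean $-(I+Z^\top Z)^{-1}Z^\top(A_1+I)x$.

We have $\|A_1-A_0\|_F\le C\sqrt{h/n}$, and each of $h/n$, $\delta^{3/2}$ and $\sqrt{\delta h/n}$ is $o(n^{-1/2})$. By (11), the precision matrix of $x$ is
$$\approx A_0^2+A_0E+EA_0+\delta\big(A_0M+MA_0+vv^\top-Qvv^\top Q\big).$$
The last bracket vanishes by (9). Consequently the marginal covariance, the regression matrix and the conditional covariance agree, up to $\approx$, with those of
$$x\sim N\big(0,\ A_0^{-1}(I+U(E))A_0^{-1}\big),\qquad y\mid x\sim N\big(-Z^\top Qx,\ I-\delta ww^\top\big).\tag{12}$$
The divergence between the two $n$-sample laws is thus $o(1)$.

It suffices to show that the mixture of the $n$-sample laws (12) is within $o(1)$ of the null in total variation. Since $E$ and $(Z,w)$ are independent, we may treat separately the mixture for $x^1,\dots,x^n$, and the conditional mixture for $y^1,\dots,y^n$ with the $x^s$ drawn from the null. We use the second moment method for each. Primes on random objects denote independent copies.

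*Step 4: the tree coordinates.* A Gaussian integral gives
$$1+\chi^2=\mathbb E\det\big(I-U(E)U(E')\big)^{-n/2}.$$
On $\mathcal E$, the series for the log-determinant yields
$$-\log\det\big(I-U(E)U(E')\big)\le\operatorname{tr}(EV(E'))+C(h/n)^2.$$
Fix $E'\in\mathcal E$, and remove the conditioning on $E$ at the cost of a factor $1+o(1)$. By (10), $n|E_{ij}V(E')_{ij}|\le C/L^3\le1$. Independence and the inequality $e^t\le1+t+t^2$ for $|t|\le1$ give
$$\mathbb E\exp\Big(\frac n2\operatorname{tr}(EV(E'))\Big)\le\exp\Big(Cn^2\cdot\frac1{nLh}\cdot\frac hn\Big)=e^{C/L}.$$
Since $h^2/n\to0$, we obtain $\chi^2\to0$.

*Step 5: the outer coordinates.* Let $G$ be the leaf block of $(\delta/d_0^2)\,Q\big(\sum_sx^sx^{s\top}\big)Q$.

By the symmetry of the tree, the leaf block of $QA_0^{-2}Q$ is a linear combination of $I$, the projector that averages over siblings, and $vv^\top$. The coefficients are bounded, so its absolute row sums are bounded. Also $n\delta/d_0^2\le L^{-6}$ and $D=o(n)$. Gaussian covariance concentration therefore shows that, with null probability $1-o(1)$,
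$$\|G\|\le CL^{-6},\qquad\max_i\sum_j|G_{ij}|\le CL^{-6}\big(1+D\sqrt{\log n/n}\big)\le\tfrac12.$$
Fix such $x^1,\dots,x^n$.

For $\|u\|<1$, the likelihood ratio of $N(\nu,I-uu^\top)$ to $N(0,I)$ is $\mathbb E_g\exp(\alpha^\top y-\alpha^\top\alpha/2)$, where $\alpha=\nu+\mathrm igu$ and $g\sim N(0,1)$. The null expectation of a product of two such ratios is
$$\mathbb Ee^{\alpha^\top\alpha'}\le e^{\nu^\top\nu'}\,\mathbb Ee^{-gg'u^\top u'}=e^{\nu^\top\nu'}\big(1-(u^\top u')^2\big)^{-1/2}.$$
Let $J=|\mathcal J\cap\mathcal J'|$. In (12) we have $u^\top u'=\delta J/D$, and $(1-\delta^2J^2/D^2)^{-n/2}\le e^{L^2J/D}\le e^J$. The columns of $Z$ and $Z'$ are independent given $\mathcal J,\mathcal J'$, so
$$1+\chi^2\le\mathbb E(e\phi)^J,\qquad\phi=\mathbb E\exp(\zeta^\top G\zeta'),$$
where $\zeta,\zeta'$ are independent vectors of $D$ independent Bernoulli($\pi$) entries.

Since $\|G\zeta'\|_\infty\le\frac12$, integrating over $\zeta$ gives at most
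$$\exp\big(\pi\mathbf 1^\top G\zeta'+\pi\|G\zeta'\|^2\big)\le\exp(\beta^\top\zeta'),\qquad\beta=\pi G\mathbf 1+\pi\|G\|^2\mathbf 1.$$
Since $\|\beta\|_\infty\le1$, integrating over $\zeta'$ gives
$$\log\phi\le2\pi\|\beta\|_1\le2\pi^2D\big(\|G\|+\|G\|^2\big)\le C.$$
The moment generating function of the hypergeometric variable $J$ is at most that of a Binomial$(D,D/p')$ variable (Hoeffding, 1963, Theorem 4). Hence $1+\chi^2\le\exp(CD^2/p')\to1$.

The null and the mixture of alternatives are therefore at total variation distance $o(1)$, while their $(1,2)$ entries differ by $|M_{12}|L/\sqrt n$. Le Cam's two-point argument completes the proof. ∎
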